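# List-Decodable Causal Discovery of Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery on thousands of variables requires a restricted class of graphs. One such class consists of factor directed acyclic graphs ($f$-DAGs), in which $d$ variables interact through $m$ factors. The restriction makes gradient steps cheap, but it leaves exponentially many graphs, and its identifiability theory assumes faithfulness. Here, we ask whether a small number of factors is by itself enough to make causal discovery tractable. We show that any distribution is explained by at most $(2d)^{4m}$ additive noise models with $m$ factors, whatever the factor functions and noise distributions. We give an algorithm that uses $d^{O(m)}$ regressions to compute a list containing all of them. The algorithm tolerates estimation error without a bound on the condition number. In the linear Gaussian case, with edge strengths bounded below, $O(d+m^3\log d)$ samples suffice for the list to contain a true causal order. The exponent is optimal up to a constant: there can be $\Omega_m(d^{m-1})$ explanations with the fewest factors, and deciding whether one exists takes time $d^{\Omega(m)}$ under the Exponential Time Hypothesis. Finally, for fixed $m$, a large random linear $f$-DAG is with high probability identifiable for every choice of nonzero weights, in a time whose exponent does not depend on $m$.

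## 1 Introduction

Learning a causal graph from data requires a search over the orders of the variables. This search is NP-hard in general, and bounding the number of parents does not remove the hardness, even in the large-sample limit [1]. Efficient algorithms therefore rely on further assumptions. The most common is faithfulness, whose finite-sample version fails on a large part of the parameter space [2]. Another is that the noise variances are equal or known [3, 4], which is hard to justify for quantities such as gene expression levels.

Low rank is a different kind of assumption [5]. Lopez, Hütter, Pritchard and Regev [6] introduced $f$-DAGs together with a method, DCD-FG, whose gradient steps take time linear in $d$. They also proved that a random $f$-DAG is, with high probability, alone in its Markov equivalence class. These results do not bound the cost of finding the right graph. Already for one factor, the number of candidates is exponential in $d$.

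In this work, we ask **how many $m$-factor models can explain the same observational distribution, and how hard it is to find them**. In the worst case, both answers are $d^{\Theta(m)}$. The reason is that the covariance matrix of an $m$-factor model is a diagonal matrix plus a matrix of rank at most $2m$, even when the factors are non-linear. A correct guess of $4m$ variables then reveals the noise variances of all the others. Those variances, together with the relative order of the guessed variables, determine the model.

**Table 1:** Guarantees for a model with $d$ variables and $m$ factors.

| Work | Faithfulness | Noise variances | Cost of the search | Output |
|---|---|---|---|---|
| DCD-FG and extensions [6, 7, 8] | assumed | unknown | no guarantee | equivalence class |
| Independence tests [9] | assumed | unknown | $d^{O(m)}$ tests | equivalence class |
| Variance sorting [10, 11, 12] | not assumed | equal or known | $O(d^2)$ regressions | the model |
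| This work, worst case | not assumed | unknown | $d^{O(m)}$ regressions | list containing every model |
| This work, random $f$-DAG with monotone factors | not assumed | unknown | $O(md^3)$ operations and $d^2$ regressions | the model |

After the necessary background (Section 2), we study the noise variances of factor models (Section 3). We then present the algorithm and show that random $f$-DAGs need no list (Section 4). Finally, we prove lower bounds (Section 5). All proofs appear in the appendices.

## 2 Background

We first define the models that we count, and then review earlier approaches to learning them.

### 2.1 Factor Causal Models

An $f$-DAG [6] is a bipartite directed acyclic graph on $d$ variables and $m$ factors. Its half-square $G$ has an edge $i\to j$ whenever $i\to f\to j$ for some factor $f$. Each factor carries a function $h_f$ of its parents, and

$$X_j=\sum_{f\to j}A_{jf}h_f+\varepsilon_j, \tag{1}$$

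where the noise terms are independent with variances $\sigma_j^2>0$. Throughout, $X$, $h$ and $\varepsilon$ are centered and square integrable. We write $\Sigma$ for the covariance of $X$ and $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. DCD-FG is the case of Gaussian noise and neural network factors. Because factors can be reparameterized, we identify a model with its mechanisms $g_j=X_j-\varepsilon_j$.

**Definition 1** (Factor model). An *$m$-factor model* of $X$ is a tuple $(g_1,\dots,g_d)$ of centered, square integrable random variables such that:

1. for some order $\pi^*$ of $[d]$, each $g_j$ is a function of the variables preceding $j$;
2. the residuals $\varepsilon_j=X_j-g_j$ are mutually independent with positive variances;
3. the linear span of $g_1,\dots,g_d$ has dimension at most $m$.

Two models are equal if their mechanisms agree almost surely.

Every system (1) is of this form. Conversely, scan the mechanisms along $\pi^*$ and create a factor for each one that is not in the span of the earlier ones. This gives a system (1) with at most $m$ factors. Conditions 1 and 2 imply that $\Sigma$ is positive definite.

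For an order $\pi$, let $P_\pi(j)$ be the set of predecessors of $j$. For $j\notin P$, we write

$$v(j,P)=\mathbb E\big[(X_j-\mathbb E[X_j\mid X_P])^2\big],\qquad g_j^\pi=\mathbb E[X_j\mid X_{P_\pi(j)}].$$

Thus $g^{\pi^*}=g$ and $v(j,P_{\pi^*}(j))=\sigma_j^2$. A *regression* means one evaluation of $v$.

If $X$ is a nondegenerate Gaussian vector, then $g_j^\pi=\sum_iW^\pi_{ij}X_i$ is linear and every order satisfies conditions 1 and 2. The $m$-factor models are then exactly the matrices $W^\pi$ of rank at most $m$, which is the class studied in [5].

### 2.2 Learning Causal Orders

The identifiability results for $f$-DAGs in [6], and their recent extensions to the factor graph itself [7, 8], assume faithfulness. Under that assumption, Franquesa Monés, Zhang and Uhler [9] recover the equivalence class of any DAG with $d^{O(s)}$ independence tests, where $s$ is the size of the largest undirected clique of the essential graph. A directed path in a half-square has at most $m$ edges, so $s\le m+1$. This is the closest complexity result that we know of. It does not cover general unfaithful distributions, which can have many inequivalent explanations.

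A second line of work uses noise variances. Equal or known variances identify the model [3, 4], and greedy algorithms recover it in linear [10, 11] and nonparametric [12] settings. For equal variances, guarantees without condition numbers are also known [13]. Our greedy step comes from [11, 12]. Non-Gaussianity or non-linearity can also identify the graph [14, 15], but those results exclude linear Gaussian models.

Our treatment of the variances draws on factor analysis. The uniqueness of a diagonal plus low-rank decomposition [16] and a closed-form expression for its diagonal [17] are classical. For a positive semidefinite part of fixed rank, the decomposition can be computed in polynomial time [18]. In our setting, the low-rank part can be indefinite and the decomposition need not be unique.

## 3 Noise Variances in Factor Models

We show that all but $4m$ noise variances can be read from small blocks of the covariance matrix. We then show that noise variances determine mechanisms in a stable way. In Sections 3 and 4, we assume $m\ge1$ and $d>4m$.

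### 3.1 Recovering Almost All Noise Variances

**Lemma 1** (Diagonal plus low rank). *In every $m$-factor model, $\operatorname{rank}(\Sigma-D)\le 2m$.*

Exact rank conditions are fragile under sampling noise, so we use a saddle-point estimator. Let $\hat\Sigma$ be a symmetric estimate of $\Sigma$ such that, for some $\eta\in[0,1)$,

$$(1-\eta)\hat\Sigma_{TT}\preceq\Sigma_{TT}\preceq(1+\eta)\hat\Sigma_{TT}\quad\text{whenever }|T|=4m+1. \tag{2}$$

Write $\mathbb R^B$ for the vectors supported on $B$. For disjoint sets $B,C$ of size $2m$ and $j\notin B\cup C$, define

$$\tau_j(B,C)=\inf_{x\in e_j+\mathbb R^B}\ \sup_{y\in e_j+\mathbb R^C}\Big\{x^\top\hat\Sigma y+\frac\eta2\big(x^\top\hat\Sigma x-y^\top\hat\Sigma y\big)\Big\}. \tag{3}$$

For $\eta>0$, the objective is a strictly convex-concave quadratic, and $\tau_j$ is obtained from a linear system with $4m$ unknowns.

**Proposition 1** (Local recovery of noise variances). *Assume (2). For every $m$-factor model, there are disjoint sets $B,C$ of size $2m$ such that*

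$$|\tau_j(B,C)-\sigma_j^2|\le\frac{(2m+1)\eta}{1-\eta}\,\sigma_j^2\quad\text{for all }j\notin B\cup C.$$

The proof appears in Appendix A. The error depends on neither the dimension, the strength of the factors, nor the conditioning of $\Sigma$.

### 3.2 From Noise Variances to Mechanisms

**Definition 2** (Tight order). An order $\pi$ is *$\delta$-tight* for a model if $v(j,P_\pi(j))\le(1+\delta)\sigma_j^2$ for all $j$.

For a system (1) with half-square $G$, call a set *ancestral* if it contains the parents of its members. The *margin* $\gamma$ is the minimum of $\mathbb E\operatorname{Var}(g_j\mid X_P)/\sigma_j^2$ over ancestral sets $P$ and variables $j\notin P$ with a parent outside $P$. For linear mechanisms $g_j=\sum_iW_{ij}X_i$, we have

$$\gamma\ge\min_{i\to j}W_{ij}^2\sigma_i^2/\sigma_j^2. \tag{4}$$

This bound involves only single edges and allows arbitrary cancellations between paths.

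**Proposition 2** (Stability of tight orders). *Let $\pi$ be $\delta$-tight for a model $g$.*

- *(a) If $\delta=0$, then $g^\pi=g$.*
- *(b) If the noise is Gaussian, then $\mathbb E(g_j^\pi-g_j)^2\le4d\delta\sigma_j^2$ for all $j$.*
- *(c) If the model is a system (1) with margin $\gamma>\delta$, then $\pi$ is a topological order of $G$.*

Parts (a) and (c) are versions of the known-variance argument of [4, 11, 12]. Part (b) needs no margin and holds for arbitrary non-linear mechanisms. It shows that misplacing weakly connected variables does not cause errors to compound. The proofs, including that of (4), appear in Appendix B.

## 4 List-Decodable Discovery of Causal Factor Graphs

### 4.1 Algorithm and Guarantees

Fix an accuracy $\rho\in[0,1/10]$, and set $\eta=\rho/(2m+2)$ and $\kappa=(1+\rho)/(1-\rho)$. We call estimates $(\hat\Sigma,\hat v)$ *$\rho$-accurate* if (2) holds and $|\hat v(j,P)-v(j,P)|\le\rho\,v(j,P)$ for all $j$ and $P$.

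> **Algorithm 1** (Guess and sort)
>
> For every pair of disjoint sets $B,C$ of size $2m$, and every order of $S=B\cup C$:
>
> 1. Compute $\tau_j=\tau_j(B,C)$ for all $j\notin S$. Discard the guess if one of them is infinite.
> 2. Starting from $P=\emptyset$, append variables one at a time until $P=[d]$:
>    - if some $j\notin P\cup S$ satisfies $\hat v(j,P)\le\kappa\tau_j$, append the smallest such $j$;
>    - otherwise, append the first element of $S\setminus P$, and discard the guess if there is none.
> 3. Add the resulting order to the output list.

**Theorem 1** (List decoding). *Algorithm 1 examines at most $(2d)^{4m}$ guesses and uses at most $d^2$ regressions for each. If its inputs are $\rho$-accurate, then for every $m$-factor model $g$ of $X$ the output list contains a $5\rho$-tight order $\pi$. In particular:*

- *(a) If $\rho=0$, then $g^\pi=g$. Hence every distribution has at most $(2d)^{4m}$ distinct $m$-factor models.*
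- *(b) If the noise is Gaussian, then $\mathbb E(g_j^\pi-g_j)^2\le20d\rho\,\sigma_j^2$ for all $j$.*
- *(c) If the margin exceeds $5\rho$, then $\pi$ is a topological order of $G$.*

For non-linear factors, the theorem reduces causal discovery to covariance estimation and regression. In the Gaussian case, both steps are explicit.

**Corollary 1** (Gaussian data). *Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.*

- *(a) Given a rational $\Sigma$, the set of all $m$-factor models can be computed exactly, in time $(2d)^{4m}$ times a polynomial in the input length.*
- *(b) For $\rho>0$, the sample covariance and the least squares residual variances are $\rho$-accurate with probability at least $1-\xi$, provided the number of samples satisfies*

$$n\ge c_1\rho^{-2}\big(d+m^3\log d+m^2\log(1/\xi)\big),$$

*where $c_1$ is an absolute constant.*

The proofs appear in Appendix C. With margin $\gamma\le1/2$, taking $\rho=\gamma/6$ gives a list containing a true order from $O((d+m^3\log d)/\gamma^2)$ samples. The in-degrees may be linear in $d$. The list is also invariant to rescaling the variables, so it does not exploit the scale artifacts described in [19].

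### 4.2 Identifiability of Random Factor Graphs

We now give a graphical condition under which no guess is needed. In a system (1), a *pendant child* of $f$ is a variable $j$ whose only edge is $f\to j$, with $A_{jf}\neq0$. A *pendant parent* of $f$ is a variable $i$ whose only edge is $i\to f$, with $\operatorname{Cov}(X_i,h_f)\ne0$. These are stronger forms of the anchors that [7, 8] use, under faithfulness, to recover the factor graph from its half-square.

**Theorem 2** (Identifiability without faithfulness). *Let $X$ follow (1), and suppose that each of the $m$ factors has at least $k$ pendant parents and $k$ pendant children.*

- *(a) If $k\ge3$, then $X$ has exactly one $m$-factor model.*
- *(b) If $k\ge4m+1$, then $D$ can be computed from $\Sigma$ in $O(md^3)$ arithmetic operations. An order $\pi$ with $g^\pi=g$ is then found with at most $d^2$ regressions.*

In the random model of [6], the $d+m$ vertices are ordered uniformly at random. Each variable-factor pair then receives a forward edge, independently with probability $p\in(0,1)$.

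**Corollary 2** (Random $f$-DAGs). *With probability at least*

$$1-\frac{2mk}{(d+1)\,p(1-p)^{m-1}},$$

*a random $f$-DAG satisfies the hypothesis of Theorem 2 simultaneously for all noise distributions, all nonzero loadings, and all factor functions that are strictly increasing or strictly decreasing in each input.*

The proofs appear in Appendix D. For fixed $m$ and $p$, this removes faithfulness from the identifiability result of [6] for monotone factors. In particular, it covers linear Gaussian models whose nonzero weights and noise variances are chosen adversarially after the graph is drawn.

## 5 Lower Bounds

The exponent in Theorem 1 must grow linearly with $m$. We recall that the Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $u$ variables cannot be solved in time $O(2^{cu})$.

**Theorem 3** (Optimality of the exponent).

- *(a) For $m\ge2$ and $d\ge3m+3$, some Gaussian vector has at least $(d-3m-1)^{m-1}$ distinct $m$-factor models, and no model with fewer factors.*
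- *(b) Under ETH, there is $c>0$ such that, for every sufficiently large fixed $m$, no algorithm decides in time $O(d^{cm})$ whether $\mathcal N(0,\Sigma)$ has an $m$-factor model. This holds even when the entries of $\Sigma$ have $O_m(\log d)$ bits.*
- *(c) For every $\epsilon\in(0,1)$, it is NP-hard to approximate the least number of factors of $\mathcal N(0,\Sigma)$ within a factor $d^{1-\epsilon}$.*

Algorithm 1 uses the fact that the data come from a factor model. Without this promise, optimizing the unpenalized observational score of DCD-FG is hard even for one factor.

**Proposition 3** (Hardness of the one-factor score). *Let $\ell^*(\Sigma)$ be the supremum of the expected log-likelihood of $X\sim\mathcal N(0,\Sigma)$ over systems (1) with one factor and Gaussian noise. It is NP-hard to compute $\ell^*(\Sigma)$ within an additive error $d^{-15}$.*

Both proofs appear in Appendix E.

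## 6 Discussion

We have shown that bounding the number of factors reduces the search over $d!$ orders to a list of $d^{O(m)}$ candidates. This requires no faithfulness, sparsity, or knowledge of the noise variances. On large random factor graphs with monotone factors, a single model remains.

Several limitations should be noted. The worst-case algorithm is impractical at $m=20$, a value used in [6], and we report no experiments. Corollary 2 is informative only when $d$ is exponentially large in $m$, for fixed $p$. For non-linear factors, the sample complexity depends on the function class through the regressions, and we have not bounded it. With finite samples, the fitted mechanisms are close to those of an $m$-factor model, but their span may have dimension larger than $m$. Theorem 3(b) and (c) concern exact covariances.

Finally, the exact exponent of the number of explanations lies between $m-1$ and $4m$, and we leave its determination open.

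# Appendices

Appendix A treats the noise variances, and Appendix B treats tight orders. Appendix C combines them to analyze the algorithm. Appendix D proves identifiability, and Appendix E proves the lower bounds.

## A Recovery of noise variances

### A.1 Proof of Lemma 1

Write $g=Ah$, where $h$ has $m$ coordinates, and let $\Gamma=\operatorname{Cov}(\varepsilon,h)\in\mathbb R^{d\times m}$. Since $X=Ah+\varepsilon$,

$$\Sigma-D=F\Omega F^\top,\qquad F=\begin{bmatrix}A&\Gamma\end{bmatrix},\qquad \Omega=\begin{bmatrix}\operatorname{Cov}(h)&I\\ I&0\end{bmatrix}. \tag{5}$$

The matrix $\Omega$ has size $2m\times 2m$, which proves the lemma. We note for later that $\Omega$ is always invertible. ∎

### A.2 Proof of Proposition 1

We use barycentric spanners [20]: every finite family of vectors contains a basis of its span in which all members have coefficients in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule.

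Rescaling each $X_i$ by $1/\sigma_i$, and $\hat\Sigma$ accordingly, preserves (2) and divides $\tau_j$ by $\sigma_j^2$. We may therefore assume $D=I$. Let $M=\Sigma-I$, which has rank at most $2m$.

Choose a spanner for the columns of $M$, and enlarge its index set to a set $B$ of size $2m$. Choose a spanner for the columns outside $B$, and enlarge its index set to a set $C$ of size $2m$ disjoint from $B$.

Fix $j\notin B\cup C$. Expressing column $j$ in each spanner gives vectors $x^\circ\in e_j+\mathbb R^B$ and $y^\circ\in e_j+\mathbb R^C$ in the kernel of $M$, with entries in $[-1,1]$. Thus $\Sigma x^\circ=x^\circ$ and $\Sigma y^\circ=y^\circ$. Since $B$ and $C$ are disjoint, all feasible $x,y$ in (3) satisfy

$$x^{\circ\top}\Sigma y=x^\top\Sigma y^\circ=1.$$

Write $\|x\|_*^2=x^\top\hat\Sigma x$, and apply (2) with $T=B\cup C\cup\{j\}$. Because $x^{\circ\top}\Sigma x^\circ=\|x^\circ\|_2^2\le 2m+1$, and likewise for $y^\circ$, we obtain

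$$\|x^\circ\|_*^2,\ \|y^\circ\|_*^2\le\frac{2m+1}{1-\eta}.$$

By polarization, (2) also gives $|x^\top(\hat\Sigma-\Sigma)y|\le\frac\eta2(\|x\|_*^2+\|y\|_*^2)$. The objective $\Phi$ of (3) therefore satisfies

$$\Phi(x^\circ,y)\le1+\eta\|x^\circ\|_*^2\ \text{ for all }y,\qquad \Phi(x,y^\circ)\ge1-\eta\|y^\circ\|_*^2\ \text{ for all }x.$$

The first inequality bounds $\tau_j$ from above, and the second bounds it from below. ∎

## B Stability of tight orders

### B.1 Proof of Proposition 2(a), (c) and inequality (4)

Suppose that $X_P$ and $\varepsilon_P$ generate the same $\sigma$-field up to null sets, and let $j\notin P$. The mechanism $g_j$ is a function of noise terms other than $\varepsilon_j$. Hence $\varepsilon_j$ is independent of $(g_j,X_P)$, and

$$\mathbb E[X_j\mid X_P]=\mathbb E[g_j\mid X_P],\qquad v(j,P)=\sigma_j^2+\mathbb E\operatorname{Var}(g_j\mid X_P). \tag{6}$$

For (a), we show by induction that every prefix $P$ of $\pi$ has this property. It holds for the empty prefix. If it holds for $P$ and $j$ comes next, then tightness and (6) force $g_j$ to be a function of $X_P$. Thus $g_j^\pi=g_j$. Since $X_j=g_j+\varepsilon_j$, the property extends to $P\cup\{j\}$.

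For (c), note that (6) holds for every ancestral set. If a prefix $P$ is ancestral and the next variable $j$ has a parent outside $P$, then $v(j,P)\ge(1+\gamma)\sigma_j^2$. This contradicts tightness, so all prefixes are ancestral.

For (4), let $P$ be ancestral, and let $i$ be the last parent of $j$ outside $P$ in a topological order. No other parent of $j$ descends from $i$, since it would be a later parent outside $P$. The coefficient of $\varepsilon_i$ in $g_j$ is therefore $W_{ij}$, and $\operatorname{Var}(g_j\mid X_P)\ge W_{ij}^2\sigma_i^2$. ∎

### B.2 Proof of Proposition 2(b)

Let $H$ denote differential entropy. The Gaussian maximum entropy bound and Jensen's inequality give, for $i\notin T$,

$$H(X_i\mid X_T)\le H(\varepsilon_i)+\tfrac12\log\big(v(i,T)/\sigma_i^2\big). \tag{7}$$

Applying the chain rule along $\pi^*$, and conditioning each term on all predecessors, gives

$$H(X_T)\ge\sum_{i\in T}H(\varepsilon_i), \tag{8}$$

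with equality when $T$ is a prefix of $\pi^*$. All these entropies are finite, because every marginal of $X$ has a bounded density and finite second moments.

Fix $j$, and set $R=P_{\pi^*}(j)$, $P=P_\pi(j)$ and $Q=R\cup P$. We apply the chain rule to $X_Q$, taking $R$ first and then $P\setminus R$ in the order $\pi$. For $i\in P$ we have $P_\pi(i)\subseteq P$. Therefore, (7) and tightness yield

$$H(X_Q)\le H(X_R)+\sum_{i\in P\setminus R}H(X_i\mid X_{P_\pi(i)})\le\sum_{i\in Q}H(\varepsilon_i)+\frac{d-1}2\log(1+\delta).$$

Combining this with (8) for $T=Q\cup\{j\}$, we get

$$H(X_j\mid X_Q)\ge H(\varepsilon_j)-\frac{d-1}2\log(1+\delta).$$

By (7) again,

$$v(j,Q)\ge(1+\delta)^{-(d-1)}\sigma_j^2\ge\big(1-(d-1)\delta\big)\sigma_j^2.$$

Let $\bar g=\mathbb E[X_j\mid X_Q]$. Since $R$ and $P$ are subsets of $Q$, the Pythagorean identity gives

$$\mathbb E(\bar g-g_j)^2=\sigma_j^2-v(j,Q)\le d\delta\sigma_j^2,\qquad \mathbb E(\bar g-g_j^\pi)^2=v(j,P)-v(j,Q)\le d\delta\sigma_j^2.$$

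The triangle inequality in $L^2$ completes the proof. ∎

## C Analysis of the algorithm

### C.1 Greedy sorting lemma

**Lemma 2.** *Fix a model and any set $S$, ordered according to $\pi^*$. Suppose that $|\tau_j-\sigma_j^2|\le\rho\sigma_j^2$ for all $j\notin S$, and that $|\hat v-v|\le\rho v$. Then step 2 of Algorithm 1 produces a $5\rho$-tight order.*

*Proof.* If $j\notin S$ passes the test, then

$$v(j,P)\le\frac{\kappa\tau_j}{1-\rho}\le\kappa^2\sigma_j^2\le(1+5\rho)\sigma_j^2.$$

The last inequality holds at $\rho=0$ and $\rho=1/10$, and hence in between, because $\kappa^2$ is convex in $\rho$.

Suppose now that no variable passes. Let $i$ be the first variable of $\pi^*$ outside $P$. Then $P\supseteq P_{\pi^*}(i)$, so $v(i,P)\le\sigma_i^2$. If $i$ were outside $S$, we would have $\hat v(i,P)\le(1+\rho)\sigma_i^2\le\kappa\tau_i$, and $i$ would pass. Thus $i\in S$, and it is the first element of $S\setminus P$. The algorithm appends $i$, which satisfies the required bound. ∎

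### C.2 Proof of Theorem 1

The number of guesses is $\binom{4m}{2m}\frac{d!}{(d-4m)!}\le(2d)^{4m}$. Each takes $d$ steps, with at most $d$ regressions per step.

Fix a model. Consider the guess formed by the sets of Proposition 1, ordered according to $\pi^*$. With $\eta=\rho/(2m+2)$, the relative error of each $\tau_j$ is at most

$$\frac{(2m+1)\rho}{2m+2-\rho}\le\rho.$$

Lemma 2 gives a $5\rho$-tight order. Statements (a), (b) and (c) follow from Proposition 2. ∎

### C.3 Proof of Corollary 1

For (a), run the algorithm with $\rho=0$. Then (3) is the infimum of the affine function $(\Sigma x)_j$ over the affine space $\{x\in e_j+\mathbb R^B:(\Sigma x)_C=0\}$. It is finite exactly when that space is nonempty and the function is constant on it. This value, the regressions, and the matrices $W^\pi$ are all computed by rational linear algebra. Keep the distinct matrices of rank at most $m$. Each is a model, and by Theorem 1(a) none is missed.

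For (b), we use the following bound [21, Corollary 5.35]. With probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$. For a set $T$ of size $k$, this gives

$$(1-a)^2\Sigma_{TT}\preceq\hat\Sigma_{TT}\preceq(1+a)^2\Sigma_{TT},\qquad a=(\sqrt k+u)/\sqrt n,$$

whenever $a<1$.

A union bound over the at most $d^{4m+1}$ sets of size $4m+1$ allows $a\le\eta/3$ for all of them, with failure probability at most $\xi/2$. This implies (2). For $T=[d]$, we can take $a\le\rho/3$ with the same failure probability. Now $v(j,P)$ and $\hat v(j,P)$ are the minima of $x^\top\Sigma x$ and $x^\top\hat\Sigma x$ over $e_j+\mathbb R^P$. All regressions therefore have relative error at most $\rho$. ∎

## D Identifiability of $f$-DAGs

### D.1 Proof of Theorem 2

Number the factors in topological order, and consider the rows of $F$ in (5).

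- A pendant child $j$ of $f$ has no descendants, so its row is $(A_{jf}e_f^\top,0)$.
- A pendant parent $i$ of $f$ has row $(0,\Gamma_{i\cdot})$, with $\Gamma_{if}\ne0$ and $\Gamma_{if'}=0$ for $f'<f$.

Taking one pendant parent and one pendant child per factor therefore gives an invertible $2m\times2m$ block of $F$. There are $k$ disjoint such blocks.

**Part (a).** Fix $j$. Since $k\ge3$, two of these blocks, with index sets $B$ and $C$, avoid $j$. The matrix $\Sigma_{BC}=F_B\Omega F_C^\top$ is invertible.

Let $g'$ be any $m$-factor model of $X$, with variance matrix $D'$ and order $\pi'$. By Lemma 1, the submatrix of $\Sigma-D'$ with rows $B\cup\{j\}$ and columns $C\cup\{j\}$ is singular. It contains only one diagonal entry of $\Sigma-D'$. As in [16, 17], we deduce

$$D'_{jj}=\Sigma_{jj}-\Sigma_{jC}(\Sigma_{BC})^{-1}\Sigma_{Bj}. \tag{9}$$

The same formula holds for $D$, so $D'=D$. The order $\pi'$ is therefore $0$-tight for $g$, and Proposition 2(a) gives $g'=g^{\pi'}=g$.

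**Part (b).** The symmetric matrix $M=\Sigma-D$ has rank $2m$ and the same column space as $F$. Every nonzero vector in that space has at least $4m+1$ nonzero entries, since it has one in each invertible block.

Fix $j$. Starting from empty sets, we grow disjoint sets $B,C$ that avoid $j$ and keep $\Sigma_{BC}$ invertible. Suppose that $|B|=|C|<2m$, and let

$$R=M-M_{\cdot C}(\Sigma_{BC})^{-1}M_{B\cdot}.$$

This matrix is nonzero, and its rows and columns lie in the column space of $F$. A nonzero column therefore has a nonzero entry in some row $b\notin B\cup C\cup\{j\}$. That row has a nonzero entry in some column $c\notin B\cup C\cup\{j,b\}$, because the excluded set has at most $4m$ elements.

For such a pair, $R_{bc}$ is the Schur complement of $\Sigma_{BC}$ in $\Sigma_{B\cup\{b\},C\cup\{c\}}$. It depends only on off-diagonal entries of $\Sigma$. We can thus find a pair with $R_{bc}\ne0$ and enlarge $B$ and $C$. Gaussian elimination maintains these entries in $O(d^2)$ operations per step.

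After $2m$ steps, (9) gives $\sigma_j^2$. Repeating this for every $j$ costs $O(md^3)$ operations. Lemma 2, with $S=\emptyset$ and $\rho=0$, then gives a $0$-tight order, and Proposition 2(a) applies. ∎

### D.2 Proof of Corollary 2

Suppose that the only edge of $i$ is $i\to f$. Then $X_i=\varepsilon_i$ is independent of the other inputs of $f$. Conditionally on them, the covariance of $X_i$ with a strictly monotone function of $X_i$ is nonzero, and its sign is fixed. Hence $\operatorname{Cov}(X_i,h_f)\ne0$. It remains to count variables of degree one.

Let $q=p(1-p)^{m-1}$. The number of variables preceding a fixed factor $f$ is uniform on $\{0,\dots,d\}$. Each of them has $f$ as its only neighbor, independently with probability $q$. The probability of fewer than $k$ pendant parents is therefore at most

$$\frac1{d+1}\sum_{i=0}^{k-1}\sum_{u\ge i}\binom ui q^i(1-q)^{u-i}=\frac{k}{(d+1)q}.$$

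The same bound holds for pendant children. A union bound over the $2m$ events completes the proof. ∎

## E Lower bounds

### E.1 A family of Gaussian vectors encoding subset sums

Fix positive integers $a_1,\dots,a_r$, $t$ and $N$, and set $\beta=t+N$. We define a centered Gaussian vector $X=(Y_1,\dots,Y_r,Z_1,\dots,Z_N)$ of dimension $d=r+N$. Let $\Lambda\in\mathbb R^{d\times2}$ have rows $(1,0)$ for the $Y$ variables and $(0,1)$ for the $Z$ variables. Set

$$\Delta=\operatorname{diag}(1/a_1,\dots,1/a_r,1,\dots,1),\qquad J=\begin{bmatrix}-t&\beta\\ \beta&-N\end{bmatrix},\qquad \Sigma=\Delta+\Lambda J^{-1}\Lambda^\top.$$

**Lemma 3.** *The matrix $\Sigma$ is positive definite. Moreover:*

1. *If $k$ of the weights $a_i$ sum to $t$, then $X$ has a $(k+1)$-factor model.*
2. *If $N>2m+2$, then in the order of any $m$-factor model there is a $Z$ variable whose preceding $Y$ variables have total weight exactly $t$.*

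*Proof.* For a set $P$ of variables, let $s$ be the total weight of its $Y$ variables and $z$ the number of its $Z$ variables. Define

$$J_P=J+\Lambda_P^\top\Delta_{PP}^{-1}\Lambda_P=\begin{bmatrix}s-t&\beta\\ \beta&z-N\end{bmatrix},\qquad q_P=-\det J_P=\beta^2-(t-s)(N-z).$$

We have $q_P\ge\beta^2-tN>0$. The matrix determinant lemma gives $\det\Sigma_{PP}=\det(\Delta_{PP})\,q_P/q_\emptyset>0$, so $\Sigma$ is positive definite. Taking a ratio of determinants, we obtain for $Z_l\notin P$

$$v(Z_l,P)=1+(t-s)/q_P. \tag{10}$$

Direct multiplication shows that $J_PJ^{-1}\Lambda_P^\top=\Lambda_P^\top\Delta_{PP}^{-1}\Sigma_{PP}$. Hence, for $j\notin P$,

$$\mathbb E[X_j\mid X_P]=\Lambda_jJ^{-1}\Lambda_P^\top\Sigma_{PP}^{-1}X_P=\Lambda_jJ_P^{-1}\Lambda_P^\top\Delta_{PP}^{-1}X_P.$$

With $\bar Y=\sum_{Y_i\in P}a_iY_i$ and $\bar Z=\sum_{Z_l\in P}Z_l$, this reads

$$\mathbb E[Y_i\mid X_P]=\frac{(N-z)\bar Y+\beta\bar Z}{q_P},\qquad \mathbb E[Z_l\mid X_P]=\frac{\beta\bar Y+(t-s)\bar Z}{q_P}. \tag{11}$$

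For the first claim, place the $k$ chosen $Y$ variables first, then all $Z$ variables, then the remaining $Y$ variables. By (11), every mechanism lies in the span of the $k$ chosen variables and $Z_1+\dots+Z_N$.

For the second claim, Lemma 1 shows that the diagonal matrix $D-\Delta=(\Sigma-\Delta)-(\Sigma-D)$ has rank at most $2m+2<N$. Some $Z$ variable therefore has noise variance $1$. By (10), its set of predecessors has $s=t$. ∎

### E.2 Proof of Theorem 3

**Part (a).** Take all $a_i=1$, $t=m-1$, $N=2m+3$ and $r=d-N\ge m$. By the construction in Lemma 3, each ordered tuple of $m-1$ distinct $Y$ variables gives an $m$-factor model. By (11), the $u$-th variable of the tuple has exactly $u-1$ parents, while the $Y$ variables outside the tuple have $N$ parents. The model thus determines the tuple. There are at least $(r-m+2)^{m-1}=(d-3m-1)^{m-1}$ tuples.

Now consider any $m$-factor model. By Lemma 3, its order contains, as a subsequence, $m-1$ of the $Y$ variables, then a $Z$ variable, then another $Y$ variable. Call these $j_0,\dots,j_m$. By (11), every coefficient $W_{j_{u-1}j_u}$ is nonzero. For two consecutive $Y$ variables, this uses $z<N$, which holds because the $Z$ variable comes later.

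The submatrix of $W$ with rows $j_0,\dots,j_{m-1}$ and columns $j_1,\dots,j_m$ is triangular with nonzero diagonal. Hence $\operatorname{rank}W\ge m$, and no model has fewer factors.

**Part (b).** The sparsification lemma [22] and the standard reduction from 3-SAT have the following consequence. Under ETH, there is $c_0>0$ such that Subset Sum, with $u$ positive integers of $O(u)$ bits, cannot be solved in time $O(2^{c_0u})$.

Take such an instance, with weights $w_1,\dots,w_u$ and target $t_0$. Let $k=m-1$, and split the items into $k$ groups of size at most $\lceil u/k\rceil$. Let $r$ be the total number of pairs $(l,I)$, where $I$ is a subset of group $l\in[k]$. Set $L=1+t_0+r\sum_iw_i$, and define

$$a_{l,I}=\sum_{i\in I}w_i+L^l,\qquad t=t_0+\sum_{l=1}^kL^l.$$

No carries occur when these weights are added in base $L$. A subset sums to $t$ exactly when it contains one pair for each group and the selected items sum to $t_0$.

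Take $N=2m+3$. By Lemma 3, an $m$-factor model exists if and only if the original instance is solvable. We have $d=\Theta_m(2^{u/k})$, and the entries of $\Sigma$ have $O_m(u)=O_m(\log d)$ bits. The construction takes time $2^{2u/k}\operatorname{poly}(u)$, which is $O(2^{c_0u})$ once $k>2/c_0$. Since $m/k\le2$, an algorithm with running time $O(d^{c_0m/2})$ would solve Subset Sum in time $O(2^{c_0u})$.

**Part (c).** Apply Lemma 3 directly to a Subset Sum instance with $r$ weights, taking $N=r^{\lceil2/\epsilon\rceil}$. If the instance is solvable, then $r+1$ factors suffice. Otherwise, at least $(N-2)/2$ factors are needed. The ratio exceeds $d^{1-\epsilon}$ for large $r$. ∎

### E.3 Proof of Proposition 3

We reduce from Maximum Bisection, which is NP-hard because Maximum Cut [23] reduces to it by adding isolated vertices. Take a graph with an even number $d$ of vertices and adjacency matrix $E$. Set

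$$\theta=d^{-2},\qquad\lambda=d^{-6},\qquad K=\mathbf 1\mathbf 1^\top-I+\theta E,\qquad\Sigma=I+\lambda K.$$

Since $\|K\|_{\mathrm{op}}\le2d$, the matrix $\Sigma$ is positive definite.

Let $U$ be the parent set of the factor $h$, and let $V$ be its complement. Allowing zero loadings, we may treat all of $V$ as children. After optimizing loadings and noise variances, the expected log-likelihood is

$$\ell_0-\tfrac12\sum_{j\in V}\log\big(1-\operatorname{Corr}(X_j,h)^2\big),$$

where $\ell_0$ depends only on $d$.

Each $\mathbb E[X_j\mid X_U]$ is linear. Projecting $h$ onto the linear span of $X_U$ therefore preserves its covariance with every $X_j$, and does not increase its variance. We may thus take $h=w^\top X_U$. The vector of correlations is then $\lambda K_{VU}w/(w^\top\Sigma_{UU}w)^{1/2}$, and the optimum $\ell_U$ over $w$ satisfies

$$2(\ell_U-\ell_0)/\lambda^2=\|K_{VU}\|_{\mathrm{op}}^2\big(1+O(\lambda d)\big)=\|K_{VU}\|_{\mathrm{op}}^2+O(d^{-3}).$$

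Let $e_U\le d^2/4$ be the number of edges between $U$ and $V$. Testing against constant vectors gives a lower bound on the operator norm, and the Frobenius norm gives an upper bound:

$$|U||V|+2\theta e_U\le\|K_{VU}\|_{\mathrm{op}}^2\le|U||V|+2\theta e_U+\theta/4.$$

An unbalanced partition has $|U||V|\le d^2/4-1$, while $2\theta e_U+\theta/4<1$. The norm is therefore maximized by a bisection. If $e^*$ is the size of a maximum bisection, then

$$\Big|2(\ell^*-\ell_0)/\lambda^2-d^2/4-2\theta e^*\Big|\le\theta/4+O(d^{-3}).$$

An error of $d^{-15}$ in $\ell^*$ adds at most $2d^{-3}$ to this bound. For large $d$, the total error is less than $\theta$, so rounding recovers $e^*$. ∎
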